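# Almost everywhere convergence of order preserving forward-backward splitting in $L^p$, $p\ge 2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The viscosity forward-backward algorithm with errors for two accretive operators is known to converge in norm in $q$-uniformly smooth Banach spaces. We strengthen this to dominated almost everywhere convergence in $L^p$, $2\le p<\infty$, when the resolvents, the forward step and the contraction preserve order. We assume that the weights decrease to zero with $\limsup(1/\alpha_{n+1}-1/\alpha_n)<p$, that the perturbations are summable against $\alpha_n^{-1/p}$, and that the contraction either is order bounded on bounded sets or has a small constant. For every $1<p<2$ we give order preserving data for which the iterates are pointwise unbounded on a set of positive measure. In particular, the Halpern form of Akcoglu's ergodic theorem holds for all order preserving nonexpansive mappings with a fixed point exactly when $p\ge2$.

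**Keywords:** accretive operator; splitting algorithm; maximal inequality; almost everywhere convergence

## 1 Introduction

Obstacle problems, nonlinear diffusion and variational image recovery all lead to inclusions $0\in Ax+Bx$ whose unknown is a function. Forward-backward methods, which go back to Lions and Mercier [2] and Passty [3], treat $A$ explicitly and $B$ through its resolvent $J_r$. The main theorem of [1] concerns the process
$$x_{n+1}=\alpha_nf(x_n)+\beta_nJ_{r_n}(x_n-r_nAx_n+e_n)+\gamma_nf_n,\tag{1.1}$$
where $f$ is a contraction and $A$ is inverse strongly accretive. Under summability and step size restrictions, it gives norm convergence to a zero of $A+B$ in $q$-uniformly smooth spaces, with $L^p$, $1<p<\infty$, as the stated example. For related schemes, weaker control conditions appear in [4, 5] and quantitative estimates in [6, 7]. All these results concern the norm. They leave open whether the values $x_n(\omega)$ converge.

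The closest pointwise results come from ergodic theory, since (1.1) includes the Cesàro averages of a linear contraction. Akcoglu [8] proved that these averages converge almost everywhere for positive linear contractions of $L^p$, $1<p<\infty$. Burkholder [9] had shown that general contractions of $L^2$ do not have this property. Irmisch [10] treated Cesàro means of order greater than $1/p$. For nonlinear order preserving mappings, Wittmann [11] obtained a pointwise theorem for recursively defined averages, under hypotheses in both $L^1$ and $L^\infty$. We are not aware of such a theorem for nonlinear mappings that are nonexpansive in a single space $L^p$.

This paper improves the conclusion of [1, Theorem 3.1] to
$$\Big\|\sup_{k\ge n}|x_k-x|\Big\|_p\to0$$
for order preserving data in $L^p$, $p\ge2$, under restrictions (1)–(4) of Theorem 3.1 below. The stronger conclusion needs additional hypotheses, so our theorem does not replace the norm convergence theorem in general spaces. We show that it fails without order preservation, for $p<2$, at the critical weights, for merely summable errors, and for unrestricted contractions. The threshold $p=2$ is a nonlinear effect, since Akcoglu's theorem holds for all $p>1$.

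Section 2 fixes notation and proves the maximal estimates. Section 3 contains the convergence theorem and the counterexamples. Section 4 treats variational inequalities and convex minimization in $L^2$.

## 2 Preliminaries

Let $E=L^p(\Omega,\mu)$ be the real Lebesgue space of a $\sigma$-finite measure, with $1<p<\infty$ and norm $\|\cdot\|$. Put $m=p-1$ and $t^{\langle m\rangle}=|t|^m\operatorname{sign}t$. Inequalities between functions hold almost everywhere (a.e.), $x\vee y$ is the pointwise maximum, and $x^+=x\vee0$.

A sequence $\{x_n\}$ *converges in order* to $x$ if $x_n\to x$ a.e. and $\sup_n|x_n|\in E$. Equivalently, $\|\sup_{k\ge n}|x_k-x|\|\to0$.

An operator $B\subset E\times E$ is *accretive* if $\int(u-v)(x-y)^{\langle m\rangle}\ge0$ whenever $u\in Bx$ and $v\in By$. It is *m-accretive* if, in addition, $I+rB$ is onto for every $r>0$. Its resolvents $J_r=(I+rB)^{-1}$ are then nonexpansive, and $J_rx\to x$ as $r\to0$ for $x\in\overline{D(B)}$.

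A mapping $T$ is *order preserving* if $x\le y$ implies $Tx\le Ty$. We call $T:E\to E$ *admissible* if it is order preserving and nonexpansive, and we then write $M=I-T$. From $Tx-Ty\le T(x\vee y)-Ty$ and Hölder's inequality, an admissible $T$ satisfies
$$\|(Tx-Ty)^+\|\le\|(x-y)^+\|,\qquad \int(Mx-My)\big((x-y)^+\big)^m\ge0.\tag{2.1}$$

We use the following condition on $\{\alpha_n\}\subset(0,1)$:
$$\alpha_{n+1}\le\alpha_n,\qquad\alpha_n\to0,\qquad\limsup_{n\to\infty}\Big(\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\Big)<p.\tag{W}$$
It holds for $\alpha_n=(n+2)^{-\theta}$ with $0<\theta\le1$, and for $\alpha_n=a/(n+a+1)$ with $a>1/p$.

The first two lemmas are known.

**Lemma 2.1** [12] *Let $T:E\to E$ be nonexpansive with fixed point set $F(T)\neq\emptyset$. Then $F(T)$ is convex, and there is a unique sunny nonexpansive retraction $Q$ of $E$ onto $F(T)$. The point $Qu$ is the only $z\in F(T)$ such that $\int(u-z)(y-z)^{\langle m\rangle}\le0$ for all $y\in F(T)$.*

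**Lemma 2.2** [1, Corollary 3.3] *Let $B$ be m-accretive with $D(B)=E$ and $B^{-1}(0)\ne\emptyset$, and let $r>0$. Suppose that $\{\alpha_n\}\subset(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$. Then $x_{n+1}=\alpha_nu+(1-\alpha_n)J_rx_n$ converges in norm to $Qu$, where $Q$ is the sunny nonexpansive retraction onto $B^{-1}(0)$.*

**Lemma 2.3** *Assume (W), and let $T:E\to E$ be nonexpansive. Let*
$$z_{n+1}=\alpha_nu+(1-\alpha_n)Tz_n,\qquad y_{n+1}=\alpha_nu+(1-\alpha_n)Ty_n+d_n,$$
*where $\sum\alpha_n^{-1/p}\|d_n\|<\infty$. Then $y_n-z_n\to0$ a.e., and*
$$\Big\|\sup_n|y_n-z_n|\Big\|\le c\Big(\|y_0-z_0\|+\sum_n\alpha_n^{-1/p}\|d_n\|\Big),$$
*where $c$ depends only on $p$ and $\{\alpha_n\}$.*

*Proof* Put $\pi_{j,n}=\prod_{i=j}^{n-1}(1-\alpha_i)$. By (W), there is $c_1>0$ such that $(1-\alpha_n)^p/\alpha_{n+1}\le1/\alpha_n-c_1$ for large $n$. Multiplying by $\pi_{j,n}^p$ and summing gives $\sum_{n\ge j}\pi_{j,n}^p\le c_2/\alpha_j$ for all $j$.

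Let $y^{(-1)}=z$. For $j\ge0$, let $y^{(j)}$ be the sequence started at $y_0$ in which only the errors $d_0,\dots,d_{j-1}$ are kept. Put $d_{-1}=y_0-z_0$. The difference $y_n^{(j)}-y_n^{(j-1)}$ vanishes for $n<j$ and has norm at most $\pi_{j,n}\|d_{j-1}\|$ for $n\ge j$. Hence
$$g_j=\Big(\sum_n|y_n^{(j)}-y_n^{(j-1)}|^p\Big)^{1/p}\quad\text{satisfies}\quad\|g_j\|\le(c_2/\alpha_j)^{1/p}\|d_{j-1}\|.$$
Now $y_n-z_n=\sum_j(y_n^{(j)}-y_n^{(j-1)})$ is dominated by $\sum_jg_j$, and $\alpha_{j-1}/\alpha_j$ is bounded. This gives the estimate. Each term of the series tends to zero a.e. as $n\to\infty$, so dominated convergence for series gives $y_n-z_n\to0$ a.e. □

The next lemma is the main tool for $p>2$. Inequality (2.1) supplies test functions of the form $(y_k-y_{k+1})^m$. The lemma replaces them with test functions close to $y_k^m-y_{k+1}^m$, which telescope as in proofs of Doob's maximal inequality.

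**Lemma 2.4** *Let $p>2$. There are finite constants $\Gamma(\rho)$, $0<\rho<1$, depending only on $p$ and $\rho$, such that $\Gamma(\rho)\to1$ as $\rho\to0$ and the following holds. Let $T$ be admissible with $T0=0$. Let $y_0\ge\dots\ge y_N\ge0$ belong to $E$, with $Ty_N=y_N$, and let $0<\varepsilon_{k+1}\le\rho\varepsilon_k$. Then there are measurable functions $W_0,\dots,W_{N-1}$ such that*
$$W_k\ge y_k^m-y_{k+1}^m,\qquad\sum_kW_k\le\Gamma(\rho)(y_0^m-y_N^m),\qquad\sum_k\frac1{\varepsilon_k}\int(My_k)W_k\ge0.$$

*Proof* Put $\lambda=\rho^{-1/(2m)}>1$. Let $D_k=y_k-y_{k+1}$ for $k<N$, and $D_k=0$ for $k\ge N$. For $k<N$ and $s>0$, define $c=c_{k,s}$ pointwise as the least number $c\ge y_N$ such that
$$S:=\sum_{j=k}^{N-1}\big(\lambda^{j-k}(y_j-c)^+\big)^m\le(sc)^m.\tag{2.2}$$
This function is jointly measurable in $(\omega,s)$, and $y_N\le c\le y_k$.

Equality holds in (2.2) where $c>y_N$. Where $c=y_N$ we have $Mc\le0$, because $Tc\ge Ty_N=y_N$. Thus $(Mc)S\ge(Mc)(sc)^m$ everywhere. Applying (2.1) to the pairs $(y_j,c)$ and $(c,0)$, we obtain
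$$\sum_{j=k}^{N-1}\lambda^{m(j-k)}\int(My_j)\big((y_j-c)^+\big)^m\ge\int(Mc)S\ge s^m\int(Mc)c^m\ge0.\tag{2.3}$$

Let $d\nu=(m-1)s^{-m}\,ds$ on $(0,\infty)$, and set
$$V_k=\int(y_k-c_{k,s})^m\,d\nu,\qquad W_j=\sum_{k\le j}\frac{\varepsilon_j}{\varepsilon_k}\lambda^{m(j-k)}\int\big((y_j-c_{k,s})^+\big)^m\,d\nu.$$
Then $W_k\ge V_k$ and $\sum W_k\le(1-\sqrt\rho)^{-1}\sum V_k$.

It remains to estimate $V_k$. Put $\phi_k(s)=\min\{D_k,\,sy_k/(1+s)\}$. The number $y_{k+1}\vee\frac{y_k}{1+s}$ satisfies (2.2), so $y_k-c\ge\phi_k(s)$. On the other hand, (2.2) gives $c\ge y_k/(1+s)$ and $(y_{k+l}-c)^+\le\lambda^{-l}sy_0$. Write $(y_{k+1}-c)^+$ as the telescoping sum of the terms $(y_{k+l}-c)^+-(y_{k+l+1}-c)^+$. This yields
$$\phi_k(s)\le y_k-c\le\phi_k(s)+(y_{k+1}-c)^+\le\phi_k(s)+\sum_{l\ge1}\min\{D_{k+l},\lambda^{-l}sy_0\}.$$
Since $m>1$, direct integration gives, for $a,D\ge0$,
$$\int\phi_k^m\,d\nu=y_k^m-y_{k+1}^m,\qquad\int\min\{D,as\}^m\,d\nu=ma^{m-1}D.$$
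Hence $V_k\ge y_k^m-y_{k+1}^m$. Minkowski's inequality in the variables $(k,s)$, together with $y_0^{m-1}(y_0-y_N)\le y_0^m-y_N^m$, shows that
$$\sum_kV_k\le\Big(1+\frac{m^{1/m}}{\lambda^{(m-1)/m}-1}\Big)^m(y_0^m-y_N^m).$$
This proves the first two assertions, with $\Gamma(\rho)\to1$. For the third, divide (2.3) by $\varepsilon_k$, integrate against $\nu$ and sum over $k$. The bound on $\sum W_k$ justifies the use of Fubini's theorem. □

**Lemma 2.5** *Let $p\ge2$, let $T$ be admissible with $T0=0$, and let $u\in E$ and $0<\rho<1$. There are $G_0\ge G_1\ge\dots\ge0$ in $E$ such that*
$$MG_k\ge\rho^k(u-G_k),\qquad\|G_0\|\le c(p,\rho)\|u\|.$$
*The limit $G_\infty$ belongs to $F(T)$. If $p=2$, then $\|G_\infty\|^2\le2\int uG_\infty$.*

*Proof* Fix $N$. Put $\varepsilon_k=\rho^k$ for $k<N$, $\varepsilon_N=0$ and $y_N=0$. For $k=N-1,\dots,0$, let $y_k$ be the fixed point of the order preserving contraction
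$$y\mapsto y_{k+1}\vee\frac{\varepsilon_ku+Ty}{1+\varepsilon_k}.$$
Then $y_k\ge y_{k+1}$ and $My_k\ge\varepsilon_k(u-y_k)$, with equality on $\{y_k>y_{k+1}\}$. On $\{y_k=y_{k+1}\}$, order preservation gives $My_k\le My_{k+1}$. By downward induction we obtain the Lewy–Stampacchia type estimate
$$\varepsilon_k(u-y_k)\le My_k\le\vartheta_k\varepsilon_k(u-y_k),\tag{2.4}$$
where $\vartheta_k$ is measurable, $0\le\vartheta_k\le1$, and $\vartheta_k=1$ on $\{y_k>y_{k+1}\}$.

Let $p=2$ and $D_k=y_k-y_{k+1}$. By (2.1) and (2.4),
$$0\le\int(My_k-My_{k+1})D_k\le(\varepsilon_k-\varepsilon_{k+1})\int(u-y_k)D_k-\varepsilon_{k+1}\|D_k\|^2.$$
Therefore $\frac12(\|y_k\|^2-\|y_{k+1}\|^2)\le\int y_kD_k\le\int uD_k$. Summation gives
$$\|y_k\|^2\le2\int uy_k.\tag{2.5}$$

Let $p>2$. Lemma 2.4 and (2.4) give $\sum\int\vartheta_kW_k(u-y_k)\ge0$. Hence
$$\frac mp\|y_0\|^p\le\sum_k\int y_k(y_k^m-y_{k+1}^m)\le\sum_k\int\vartheta_kW_ky_k\le\Gamma(\rho)\int|u|\,y_0^m.$$

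In both cases $\|y_0\|\le c(p,\rho)\|u\|$. By downward induction, $y_k$ increases with $N$, so it converges in norm to some $G_k$. Passing to the limit in (2.4) gives the required inequality, and also $|MG_k|\le\rho^k|u-G_k|$. Thus $MG_\infty=0$. The last assertion follows from (2.5). □

We now treat a constant anchor. The use of running maxima follows the Hopf–Garsia approach to the maximal ergodic theorem [13].

**Lemma 2.6** *Let $p\ge2$, assume (W), and let $T$ be admissible with $T0=0$. Put $z_0=0$ and $z_{n+1}=\alpha_nu+(1-\alpha_n)Tz_n$.*

(a) *$\|\sup_nz_n^+\|\le\Lambda\|u\|$, where $\Lambda\ge1$ depends only on $p$ and $\{\alpha_n\}$.*

(b) *If $Qu=0$, then $\limsup_nz_n\le0$ a.e.*

*Proof* Put $\tau_n=1/\alpha_n-1$. Fix $b\in(1,p)$ such that $0\le\tau_{n+1}-\tau_n\le b$ for large $n$.

*Step 1. Proof of (a).* Choose $\eta\in(0,1/b)$ so small that $\rho:=(1+4b\eta)^{-1}>b/p$. Choose $n_0$ such that $\eta\tau_{n_0}\ge1$ and the bound on the increments holds from $n_0$ on. Recursively, let $L_i$ be the largest power of $2$ not exceeding $\eta\tau_{n_i}$, and put $n_{i+1}=n_i+L_i$ and $I_i=[n_i,n_{i+1})$. Then $L_{i+1}\in\{L_i,2L_i\}$, and
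$$\tau_{n_i}\le\tau_n<\tau_n+1\le\tau_{n_i}/\rho\qquad(n\in I_i\cup I_{i+1}).\tag{2.6}$$

Put $\delta=\rho^{-2}-1$, and apply Lemma 2.5 to $u+\delta|u|$. Let $Y_i=G_k$, where $k$ is the least integer with $\rho^k\le\rho/\tau_{n_i}$. The sequence $\{Y_i\}$ decreases to $G_\infty$. For $n\in I_i\cup I_{i+1}$ we have $\rho^k\le1/\tau_n\le(1+\delta)\rho^k$. Since $Y_i\ge0$, it follows that $MY_i\ge(u-Y_i)/\tau_n$, that is,
$$Y_i\ge\alpha_nu+(1-\alpha_n)TY_i.$$

Write $Z_I=\max_{n\in I}z_n$. If $n\in I\subset I_i\cup I_{i+1}$, then $z_{n+1}-Y_i\le(1-\alpha_n)(TZ_I-TY_i)^+$. By (2.1) and (2.6), the translate $I+1$ therefore satisfies
$$\|(Z_{I+1}-Y_i)^+\|\le e^{-\rho/\tau_{n_i}}\|(Z_I-Y_i)^+\|.$$
The interval $I_{i+1}$ is the union of $L_{i+1}/L_i$ translates of $I_i$, each shifted by at least $L_i$. Hence $\xi_i=\|(Z_{I_i}-Y_i)^+\|$ satisfies
$$\xi_{i+1}\le(L_{i+1}/L_i)^{1/p}e^{-\rho L_i/\tau_{n_i}}\xi_i+\|Y_i-Y_{i+1}\|.$$
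Put $\tilde\xi_i=(\tau_{n_i}/L_i)^{1/p}\xi_i$. Since $\tau_{n_{i+1}}/\tau_{n_i}\le e^{bL_i/\tau_{n_i}}$ and $\eta/2\le L_i/\tau_{n_i}\le\eta$, we get
$$\tilde\xi_{i+1}\le e^{-(\rho-b/p)\eta/2}\,\tilde\xi_i+(2/\eta)^{1/p}\|Y_i-Y_{i+1}\|.$$
Monotonicity gives $\sum\|Y_i-Y_{i+1}\|^p\le\|G_0\|^p$. Also $\|z_n\|\le\|u\|$ for all $n$, so $\xi_0\le L_0\|u\|$. Young's convolution inequality now gives $\sum\xi_i^p\le c\|u\|^p$. Since
$$\sup_nz_n^+\le\sum_{n<n_0}|z_n|+G_0+\Big(\sum_i\big((Z_{I_i}-Y_i)^+\big)^p\Big)^{1/p},$$
assertion (a) follows. The last series is finite a.e., so we also have
$$w:=\limsup_nz_n^+\le G_\infty.\tag{2.7}$$

*Step 2. Proof of (b) for $p=2$.* Lemma 2.1 gives $\int uG_\infty\le0$. By Lemma 2.5, $\|G_\infty\|^2\le2\delta\|u\|\|G_\infty\|$. Thus $\|w\|\le2\delta\|u\|$ by (2.7). Letting $\eta\to0$ gives $w=0$.

*Step 3. A selection procedure for $p>2$.* Put $h_n=\sup_{k\ge n}z_k^+$. By (a), $h_n\to w$ in norm. From $h_{n+1}\le\alpha_n|u|+Th_n$ we get $0\le w\le Tw$. Since $\|Tw\|\le\|w\|$, it follows that $Tw=w$.

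Fix $\eta,\sigma\in(0,1)$, and put $v=(1-\sigma)w$. Then $v\in F(T)$ by convexity. Choose an integer $R\ge1$ with $\Gamma((1+\eta)^{-R})\le1+\eta$. Set
$$N_j=\{n:(1+\eta)^j\le\tau_n<(1+\eta)^{j+1}\},\qquad X_j=\max_{n\in N_j}z_n.$$
Since $b<p$, we can take $j_0$ so large that $3(1+\eta)^{-j_0}\le\sigma$ and $|N_j|\ge\eta(1+\eta)^j/p$ for all $j\ge j_0$. Put
$$H=\sup_{j\ge j_0}X_j^+,\qquad U=|u|+H,\qquad\psi=H^{m-1}(H-v+\sigma|u|).$$
Because $H\ge w$, we have $\psi\ge\sigma H^{m-1}U$.

Fix $j^*>j_0$. Start with $y=v$ and $\ell=j^*$, and repeat the following round while $\ell\ge j_0$.

Put $a_i=\int(X_i-y)^+\psi$ for $j_0\le i\le\ell$, and let $j$ maximize $2^ia_i$. If $j=j_0$, stop. Otherwise $a_{j-1}\le2a_j$. Let $n'=\max N_j$ and $K_n=y\vee z_n\vee\dots\vee z_{n'}$. Then
$$\sum_{n\in N_{j-1}}(K_n-K_{n+1})\le(X_{j-1}-y)^+,$$
and $K_n-y\ge(X_j-y)^+$ for $n\in N_{j-1}$. So there is $n\in N_{j-1}$ for which $g=K_n-K_{n+1}$ satisfies
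$$\int g\psi\le\frac{2a_j}{|N_{j-1}|},\qquad a_j\le\int(K_n-y)\psi.\tag{2.8}$$
Replace $y$ by $K_n$ and $\ell$ by $j-R$. This completes the round.

List the successive values of $y$ in reverse order as $y_0\ge\dots\ge y_N=v$. Note that $y_0\le H$. We claim that
$$\|(w-y_0)^+\|\to0\quad\text{as }j^*\to\infty.\tag{2.9}$$
In each round $a_i\le2^{j-i}a_j$. Hence the sum of $a_i$ over the indices $j-R<i\le\ell$ removed in a completed round is at most $2^Ra_j$. In a stopping round the remaining indices contribute at most $2a_{j_0}$. By (2.8),
$$\sum_{i=j_0}^{j^*}\int(X_i-y_0)^+\psi\le(2^R+2)\int(H-v)\psi=:c_0,$$
where $c_0$ does not depend on $j^*$.

Since $\limsup X_i^+=w$, for any integer $k\ge1$ there are $k$ disjoint finite ranges of indices $i\ge j_0$, on each of which $\int(w-\max_iX_i^+)^+\psi\le1/k$. When $j^*$ lies beyond these ranges, summing over them gives $\int(w-y_0)^+\psi\le(1+c_0)/k$. As $\psi\ge\sigma w^m$, this proves (2.9).

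*Step 4. Proof of (b) for $p>2$.* Consider the round which produced $y_k=K_n$ from $y_{k+1}$. With the index $j$ of that round, put
$$g_k=K_n-K_{n+1},\qquad\varepsilon_k=(1+\eta)^{-j},\qquad\Omega_k=\{K_{n+1}>y_{k+1}\}.$$
At each point of $\Omega_k$ we have $K_{n+1}=z_{l+1}\ge v$ for some $l\in[n,n')$. Moreover $Ty_k\ge Tz_l$ and $z_{l+1}-Tz_l=(u-z_{l+1})/\tau_l$. Therefore
$$My_k\le g_k+\frac{u-v}{\tau_l}\le g_k+\varepsilon_k(u-v+\eta U)\quad\text{on }\Omega_k.$$
Off $\Omega_k$ we have $y_k=y_{k+1}+g_k$, and so $My_k\le g_k+My_{k+1}$. Downward induction gives $My_k\le2\varepsilon_kU+\sum_{i\ge k}g_i$ everywhere. With $\Theta=\sum_ig_i/\varepsilon_i$, it follows that
$$\frac{My_k}{\varepsilon_k}\le\Theta+2U,\qquad\frac{My_k}{\varepsilon_k}\le\Theta+u-v+\eta U+3U\mathbf 1_{\Omega\setminus\Omega_k}.\tag{2.10}$$
Since $\varepsilon_k|N_{j-1}|\ge\eta/(2p)$, inequality (2.8) yields
$$\int\Theta\psi\le\frac{4p}{\eta}\int(H-v)\psi.\tag{2.11}$$

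Apply Lemma 2.4 with ratio $(1+\eta)^{-R}$, and put $\Delta_k=y_k^m-y_{k+1}^m$. Multiply the first inequality of (2.10) by $W_k-\Delta_k\ge0$ and the second by $\Delta_k$. Adding, summing over $k$ and integrating, we find
$$0\le\int(u-v+3\eta U)(y_0^m-v^m)+\int\Theta\sum_kW_k+3\sum_k\int_{\Omega\setminus\Omega_k}U\Delta_k.$$
Here $\sum W_k\le2(H^m-v^m)\le2m\psi$. Off $\Omega_k$, using $3\varepsilon_k\le\sigma$, we have
$$3U\Delta_k\le3mUH^{m-1}g_k\le m\psi g_k/\varepsilon_k.$$
By (2.11), therefore,
$$0\le\int(u-v+3\eta U)(y_0^m-v^m)+\frac{12mp}{\eta}\int(H-v)\psi.$$

Let $j_0\to\infty$, so that $H\to w$ in norm. By (2.9) and $y_0\le H$, we can choose $j^*=j^*(j_0)$ so that $y_0\to w$ in norm as well. In the limit,
$$0\le\big(1-(1-\sigma)^m\big)\int\big(u-(1-\sigma)w+3\eta(|u|+w)\big)w^m+\frac{12mp\,\sigma^2}{\eta}\int(|u|+w)w^m.$$
Divide by $\sigma$, let $\sigma\to0$, and then let $\eta\to0$. This gives $\|w\|^p\le\int uw^m$. The right side is at most $0$ by Lemma 2.1, because $Qu=0$ and $w\in F(T)$. Hence $w=0$. □

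## 3 Main results

**Theorem 3.1** *Let $E=L^p(\Omega,\mu)$ with $2\le p<\infty$. Let $B$ be m-accretive with $C=\overline{D(B)}$ convex. Let $A:C\to E$ and $r>0$ be such that $I-rA$ is nonexpansive, and suppose that $(A+B)^{-1}(0)\neq\emptyset$. Let $f:C\to C$ be a $\kappa$-contraction. Suppose that the resolvents of $B$ and the mappings $I-rA$ and $f$ are order preserving. Define $\{x_n\}$ by*
$$x_0\in C,\qquad x_{n+1}=\alpha_nf(x_n)+\beta_nJ_{r_n}(x_n-r_nAx_n+e_n)+\gamma_nf_n,\qquad n\ge0,$$
*where $r_n>0$, $e_n\in E$, and $\{f_n\}$ is a norm bounded sequence in $C$. Impose the following restrictions:*

1. *$\alpha_n\in(0,1)$, $\beta_n,\gamma_n\ge0$ and $\alpha_n+\beta_n+\gamma_n=1$;*
2. *$\{\alpha_n\}$ is nonincreasing, $\alpha_n\to0$ and $\limsup(1/\alpha_{n+1}-1/\alpha_n)<p$;*
3. *$\sum\alpha_n^{-1/p}\big(\|e_n\|+\gamma_n+|r_n-r|\big)<\infty$;*
4. *either $f$ maps each norm bounded set into an order interval of $E$, or $\kappa<1/\Lambda$, where $\Lambda=\Lambda(p,\{\alpha_n\})$ is the constant of Lemma 2.6.*

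*Let $Q$ be the sunny nonexpansive retraction onto $(A+B)^{-1}(0)$, and let $x$ be the unique solution of $x=Qf(x)$. Then $x_n\to x$ a.e., and*
$$\lim_{n\to\infty}\Big\|\sup_{k\ge n}|x_k-x|\Big\|=0.$$

*Proof* We begin by extending the mappings to $E$. For $y\in E$, the sequence $\{J_{1/k}y\}$ is bounded. Let $Py$ be its weak limit along a fixed free ultrafilter. The norm is weakly lower semicontinuous, and both $C$ and the positive cone are weakly closed. Hence $P$ is an order preserving nonexpansive retraction onto $C$. Replace $f$ by $fP$, and put $T=J_r(I-rA)P$. Then $T$ is admissible and $F(T)=(A+B)^{-1}(0)$. Lemma 2.1 provides $Q$, and $x$ is the fixed point of the contraction $Qf$.

Next, we collect the perturbations. Since $(x_n-Tx_n)/r-Ax_n\in B(Tx_n)$, we have
$$Tx_n=J_{r_n}\big(x_n-r_nAx_n+(1-r_n/r)(Tx_n-x_n)\big).$$
Put $s_n=\|e_n\|+\gamma_n+|r_n-r|$. Nonexpansivity of $J_{r_n}$ gives
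$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n+d_n,\qquad\|d_n\|\le cs_n(1+\|x_n-x\|).\tag{3.1}$$
The numbers $t_n=1+\max\{\|x_n-x\|,\|f(x)-x\|/(1-\kappa)\}$ therefore satisfy $t_{n+1}\le(1+cs_n)t_n$. By restriction (3), $\{x_n\}$ is bounded and $\sum\alpha_n^{-1/p}\|d_n\|<\infty$.

For $u\in E$, define
$$y_0(u)=x_0,\qquad y_{n+1}(u)=\alpha_nu+(1-\alpha_n)Ty_n(u)+d_n.$$
Translate the origin to $Qu$, and apply Lemma 2.6 both to $T$ and to its reflection $y\mapsto-T(-y)$. Together with Lemma 2.3, this shows that
$$y_n(u)\to Qu\quad\text{in order}.\tag{3.2}$$
This remains true if finitely many $d_n$ are changed. Each $y_n(u)$ is order preserving in $u$, so $Q$ is order preserving. Translating the origin to $x$ instead, Lemmas 2.3 and 2.6(a) give
$$\Big\|\sup_n\,(y_n(u)-x)^+\Big\|\le\Lambda\|u-x\|+c',\tag{3.3}$$
where $c'$ does not depend on $u$.

We now show that $\{x_n\}$ is order bounded. Under the first alternative in restriction (4), there is $u\in E$ with $f(x_n)\le u$ for all $n$. Induction in (3.1) gives $x_n\le y_n(u)$, and (3.3) applies.

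Under the second alternative, put $H_N=x\vee x_0\vee\dots\vee x_N$. Then $x_n\le y_n(f(H_N))$ for $n\le N$, and (3.3) gives
$$\|H_N-x\|\le\Lambda\kappa\|H_N-x\|+\Lambda\|f(x)-x\|+c'.$$
Since $\Lambda\kappa<1$, the increasing sequence $\{H_N\}$ is norm bounded, so its supremum belongs to $E$. In both cases, reflection provides a lower bound in $E$ as well.

Finally, $h_n=\sup_{k\ge n}x_k$ decreases to $w=\limsup x_n\in E$ and converges to it in norm. Fix $n$. Change $d_0,\dots,d_{n-1}$ in the definition of $y_k(f(h_n))$ so that this sequence agrees with $x_k$ for $k\le n$. Since $f(x_k)\le f(h_n)$ for $k\ge n$, the modified sequence dominates $x_k$ for all $k$. By (3.2), $w\le Qf(h_n)$, and hence $w\le Qf(w)$.

The contraction $Qf$ is order preserving, so $w\le(Qf)^kw\to x$. Thus $\limsup x_n\le x$. Reflection gives $\liminf x_n\ge x$. Therefore $x_n\to x$ in order. □

**Remark 3.2** The hypothesis that $I-rA$ be nonexpansive holds in the setting of [1], where $A$ is $\alpha$-inverse strongly accretive and $r\le(q\alpha/K_q)^{1/(q-1)}$. Restriction (4) holds for every constant anchor $f\equiv u$. It also holds for every contraction when $C$ is contained in an order interval.

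**Corollary 3.3** *Let $2\le p<\infty$, and let $S:L^p\to L^p$ be order preserving and nonexpansive, with a fixed point $z$. Put*
$$x_0=u,\qquad x_{n+1}=\frac1{n+2}\,u+\frac{n+1}{n+2}\,Sx_n.$$
*Then $x_n\to Qu$ a.e., where $Q$ is the sunny nonexpansive retraction onto $F(S)$. Moreover $\|\sup_n|x_n-z|\|\le c_p\|u-z\|$, where $c_p$ depends only on $p$.*

*Proof* Take $A=I-S$, $B=0$, $r_n=r=1$, $f\equiv u$, $e_n=0$ and $\gamma_n=0$ in Theorem 3.1. The inequality follows from Lemmas 2.3 and 2.6(a), with origin $z$, and reflection. □

For linear $S$ we have $x_n=(u+Su+\dots+S^nu)/(n+1)$. Thus Corollary 3.3 contains Akcoglu's theorem for $p\ge2$, apart from the value of the constant. The next theorem shows that Theorem 3.1 and Corollary 3.3 both fail for every $p<2$.

**Theorem 3.4** *Let $1<p<2$ and $E=L^p(-1,1)$. Let $r>0$, let $\{\alpha_n\}$ be any sequence as in Lemma 2.2, and put $u=\mathbf 1_{(-1,0)}$. There is a Lipschitz m-accretive operator $B:E\to E$, with $B0=0$ and order preserving resolvents, such that the sequence*
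$$x_0=u,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)J_rx_n$$
*converges in norm, while $\limsup x_n=+\infty$ a.e. on $(0,1)$.*

*Proof* Since $m<1$, there are $\delta_k>0$, $k\ge1$, with $\sum\delta_k=\frac12$ and $\sum\delta_k^m=\infty$. Choose $1\le H_k\to\infty$ so slowly that $\sum\delta_k^mH_k^{-p}=\infty$. Put $b_k=\sum_{i>k}\delta_i$ and $s_k=H_k/\delta_k$. Regard $(0,1)$ as a circle, and place on it consecutive arcs $Y_k$ of lengths
$$|Y_k|=(1-b_{k-1})\delta_k^mH_k^{-p}.$$
These lengths have infinite sum, so almost every point lies in infinitely many arcs. Also
$$H_k|Y_k|s_k^m=1-b_{k-1}.\tag{3.4}$$

For $y\in E$ and $(t,t')\in(-1,0)\times Y_k$, let $\varphi_k[y](t,t')=\big(s_k(y(t)-b_k)-y(t')\big)^+$. Define
$$B_ky(t)=s_k^m\int_{Y_k}\varphi_k[y](t,t')\,dt'\quad(t<0),\qquad B_ky(t')=-\int_{-1}^0\varphi_k[y](t,t')\,dt\quad(t'\in Y_k),$$
and $B_ky=0$ elsewhere. Then $B_k0=0$, and $B_k$ is Lipschitz on $E$ with some constant $L_k$. Let $d=y-\bar y$, and let $g(a)$ be either $a^{\langle m\rangle}$ or $(a^+)^m$. We have
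$$\int(B_ky-B_k\bar y)\,g(d)=\iint\big(\varphi_k[y]-\varphi_k[\bar y]\big)\big(g(s_kd(t))-g(d(t'))\big)\,dt\,dt'\ge0,$$
since each factor is zero or has the sign of $s_kd(t)-d(t')$.

Consequently every sum $\sum c_kB_k$ with $c_k\ge0$ and $\sum c_kL_k<\infty$ is Lipschitz and accretive on $E$, and hence m-accretive. Testing the difference of two resolvent equations against $(d^+)^m$ shows that its resolvents preserve order.

Let $B^{(k)}=\sum_{i\le k}c_iB_i$, with all $c_i>0$. Its values on $(-1,0)$ show that its zeros are exactly the $y$ with $\varphi_i[y]=0$ for all $i\le k$. One such zero is
$$z_k=b_{k-1}\mathbf 1_{(-1,0)}+H_k\mathbf 1_{Y_k}.$$
Every zero $y$ satisfies $s_k(y(t)-b_{k-1})\le y(t')-H_k$ a.e. on $(-1,0)\times Y_k$. By (3.4),
$$\int(u-z_k)(y-z_k)^{\langle m\rangle}=H_k\iint\Big[\big(s_k(y(t)-b_{k-1})\big)^{\langle m\rangle}-\big(y(t')-H_k\big)^{\langle m\rangle}\Big]dt\,dt'\le0.$$
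By Lemmas 2.1 and 2.2, the iterates $x_n^{(k)}$ generated with $B^{(k)}$ converge in norm to $z_k$.

Put $n_0=1$. Inductively choose $c_k>0$ with $rn_{k-1}c_kL_k\le2^{-k}$, and then $n_k>n_{k-1}$ with $\|x_{n_k}^{(k)}-z_k\|\le2^{-k}$. Let $B=\sum c_kB_k$.

All iterates lie in the unit ball. On that ball the resolvents of $B$ and $B^{(k)}$ differ by at most $r\sum_{i>k}c_iL_i\le2^{-k}/n_k$. Hence $\|x_{n_k}-z_k\|\le2^{1-k}$, and so $x_{n_k}-z_k\to0$ a.e. Since $\limsup z_k=+\infty$ a.e. on $(0,1)$, the same holds for $\{x_n\}$. Norm convergence follows from Lemma 2.2. □

**Remark 3.5** The following examples concern the other hypotheses of Theorem 3.1. In each we take $A=I-S$, $B=0$, $r_n=r=1$ and $\gamma_n=0$, and $e_n=0$ unless stated otherwise. In (ii)–(iv), $S$ is the right shift on $\ell^p$, with unit vectors $v_0,v_1,\dots$

(i) *Order preservation cannot be omitted.* Take for $S$ Burkholder's linear contraction of $L^2$ [9], whose Cesàro averages fail to converge a.e. for some $u$. Use $f\equiv u$, $x_0=u$ and $\alpha_n=1/(n+2)$.

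(ii) *The strict inequality in restriction (2) is sharp.* Let $f=0$, $x_0=v_0$ and $\alpha_n=1/(p(n+1))$. Then $x_n$ is a multiple of $v_n$ of size comparable to $n^{-1/p}$, so $\sup_nx_n\notin\ell^p$.

(iii) *The exponent $1/p$ in restriction (3) cannot be lowered.* Let $f=0$, $x_0=0$, $\alpha_n=1/(n+2)$ and $e_n=\sigma_nv_0$ with $\sigma_n\ge0$. Then $x_n\ge\sigma_j\frac{j+1}{n+1}v_{n-j-1}$ for $n>j$, so $\|\sup_nx_n\|\ge\frac12(j+1)^{1/p}\sigma_j$ for every $j$. For any $\theta<1/p$, a sufficiently sparse sequence $\{\sigma_j\}$ makes this bound unbounded while $\sum\alpha_j^{-\theta}\sigma_j<\infty$.

(iv) *Restriction (4) cannot be omitted.* Let $f=\kappa S$, $x_0=v_0$ and $\alpha_n=1/(n+2)$. Then $x_n$ is a multiple of $v_n$ of size comparable to $n^{-(1-\kappa)}$. So $\sup_nx_n\notin\ell^p$ when $\kappa\ge1-1/p$.

We do not claim that the constant $1/\Lambda$, the monotonicity of $\{\alpha_n\}$, or the rate imposed on $r_n\to r$ is optimal.

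## 4 Applications

In this section $E=L^2(\Omega,\mu)$. A proper lower semicontinuous convex function $h:E\to(-\infty,\infty]$ is *submodular* if
$$h(y\vee z)+h(y\wedge z)\le h(y)+h(z)\qquad(y,z\in E),$$
where $y\wedge z$ is the pointwise minimum. Examples are the total variation, Dirichlet energies with obstacles, and indicator functions of closed convex sublattices.

It is well known that the resolvents of $\partial h$ then preserve order. Indeed, let $u\le u'$, $y=J_ru$ and $z=J_ru'$. Then
$$\|y\wedge z-u\|^2+\|y\vee z-u'\|^2\le\|y-u\|^2+\|z-u'\|^2.$$
By submodularity, $y\wedge z$ also minimizes $h+\frac1{2r}\|\cdot-u\|^2$. Uniqueness of the minimizer gives $y\le z$.

We first consider the set $VI(C,A)$ of points $x\in C$ such that $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. Below, $P_K$ denotes the metric projection onto $K$.

**Theorem 4.1** *Let $C$ be a nonempty closed convex sublattice of $L^2$, and let $A:C\to L^2$ be $\alpha$-inverse strongly monotone with $VI(C,A)\ne\emptyset$. Let $0<r\le2\alpha$. Suppose that $I-rA$ and the contraction $f:C\to C$ are order preserving, that $\{f_n\}\subset C$ is bounded, and that restrictions (1)–(4) hold with $p=2$. Then*
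$$x_0\in C,\qquad x_{n+1}=\alpha_nf(x_n)+\beta_nP_C(x_n-r_nAx_n+e_n)+\gamma_nf_n$$
*converges in order, and in particular a.e., to the point $x=P_{VI(C,A)}f(x)$.*

*Proof* Apply Theorem 3.1 with $B$ the subdifferential of the indicator function of $C$. Its resolvents equal $P_C$, and $I-rA$ is nonexpansive. In a Hilbert space, $Q$ is the metric projection. □

For instance, one may take $r\le1$ and $Ay=y-Sy-g$, where $g\in L^2$ and $S$ is any positive linear contraction of $L^2$. No bound for $S$ on $L^1$ or $L^\infty$ is needed.

**Theorem 4.2** *Let $h$ be a submodular, proper, lower semicontinuous convex function on $L^2$ which has a minimizer, and let $C=\overline{\operatorname{dom}h}$. Let $f:C\to C$ be an order preserving contraction, let $\{f_n\}\subset C$ be bounded, and suppose that restrictions (1)–(4) hold with $p=2$ and some $r>0$. Then*
$$x_0\in C,\qquad x_{n+1}=\alpha_nf(x_n)+\beta_n\operatorname*{argmin}_{z}\Big\{h(z)+\frac{\|z-x_n-e_n\|^2}{2r_n}\Big\}+\gamma_nf_n$$
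*converges in order, and in particular a.e., to the minimizer $x=P_{\operatorname{argmin}h}f(x)$.*

*Proof* Apply Theorem 3.1 with $A=0$ and $B=\partial h$. □
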